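# Gradient Flow Learns Localized and Oriented Filters from Isotropic Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks trained on images usually develop Gabor-like filters, which are localized, band-pass and oriented. The standard minimal models of supervised learning reproduce localization, but not orientation. We prove that all three properties emerge together, from data with no preferred position or direction. We train a fully connected ReLU neuron by gradient flow on the population square loss to distinguish two textures, each a radially filtered field of independent pixels. Suppose that the pixels have excess kurtosis $-12\gamma$, with $\gamma>0$ small, and that the image is large. Then from almost every initialization the weights converge to a single wave packet of size $\gamma^{-2}\times\gamma^{-1}$ and orientation bandwidth $O(\gamma)$. These scales do not depend on the image size. The proof combines second-order optimality with Fourier restriction estimates for the circle, and shows that every other nonzero critical point is a strict saddle.

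## 1 Introduction

The first layer of a trained vision network contains filters that respond to a small region, a band of frequencies and one orientation (Krizhevsky et al., 2012). Simple cells in the visual cortex behave similarly (Hubel and Wiesel, 1959). Unsupervised objectives that reward sparsity or independence produce such filters in experiments (Olshausen and Field, 1996; Bell and Sejnowski, 1997). Why supervised gradient training produces them is much less understood, and Ricci et al. (2025) name this as a key question for the theory of neural networks.

A recent line of work studies the question in minimal models. Ingrosso and Goldt (2022) observed that fully connected networks learn localized filters when they discriminate two translation-invariant, non-Gaussian textures. Lufkin et al. (2024) derived effective early-time dynamics for one ReLU neuron and linked localization to negative excess kurtosis. The localized filters in these models are not oriented. Lufkin et al. leave orientation selectivity open, and point to noise and center-surround filtering of the inputs as possible missing ingredients.

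We add these two ingredients and resolve the question for the single-neuron model. One might expect isotropic data to produce an isotropic, center-surround filter. We prove the opposite:

> *On isotropic and weakly non-Gaussian textures, gradient flow selects one position and one orientation.*

Our contributions are the following.

- We prove that gradient flow from almost every initialization converges to a localized, band-pass and oriented filter, and we determine its length and width up to constants. We use no sparsity penalty, local connectivity or oriented template. To our knowledge, this is the first such guarantee for supervised training.
- We prove the same description for every critical point with a positive semidefinite Hessian. The closest mathematical result, due to Lenzmann and Weth (2024), shows that the ground states of a related partial differential equation are not radial. It does not cover other local minima, so it does not tell us where a gradient method ends.
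- We develop a method for ruling out delocalized local minima when the quadratic part of a loss is minimized on a whole curve of frequencies.

**Notation.** Images are functions on $\Lambda=(\mathbb Z/L\mathbb Z)^2$, which has $N=L^2$ pixels. Frequencies lie in $\Lambda^*=\frac{2\pi}{L}\mathbb Z^2\cap[-\pi,\pi)^2$ and are added modulo $2\pi$. We write $\hat v(p)=N^{-1/2}\sum_xv(x)e^{-ip\cdot x}$, $\langle v,v'\rangle=\sum_x v\overline{v'}$ and $\|v\|=\|v\|_2$. The orientation $\theta(p)\in\mathbb R/\pi\mathbb Z$ of $p\ne0$ is its polar angle modulo $\pi$. We write $\angle$ for the distance between orientations, and $e_\theta=(\cos\theta,\sin\theta)$. Unless stated otherwise, the positive constants $c,C,\gamma_0$ depend only on $\xi,h_0,h_1$ in Definition 2.2. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2 Problem setup

We measure localization and orientation by two standard quantities.

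**Definition 2.1.** The inverse participation ratio and the orientation selectivity index of $w\neq0$ are
$$\mathrm{IPR}(w)=\frac{\|w\|_4^4}{\|w\|^4},\qquad \mathrm{OSI}(w)=\frac{\big|\sum_{p\ne0}e^{2i\theta(p)}|\hat w(p)|^2\big|}{\|w\|^2}.$$

A filter spread evenly over $n$ pixels has IPR $1/n$. The OSI is close to $1$ when almost all the power lies near one orientation.

**Definition 2.2 (Filtered textures).** Fix a bounded symmetric random variable $\xi$ with $\mathbb E\xi^2=1$ and $\kappa:=\mathbb E\xi^4-3<0$. Fix $p_0\in(0,1]$ and smooth, even, positive, $2\pi$-periodic functions $h_0,h_1$ on $\mathbb R^2$. Assume that $r=h_0^2/h_1^2$ satisfies
$$r(p)-\min r\asymp(|p|-p_0)^2\quad\text{on }[-\pi,\pi]^2 .$$
For $g\in[0,1/\sqrt2]$, let $Z\in\mathbb R^\Lambda$ have independent entries distributed as $g\xi+\sqrt{1-g^2}\,G$, where $G$ is an independent standard Gaussian. The label $y$ is uniform on $\{0,1\}$ and independent of $Z$. The input is $X=H_yZ$, where $H_y$ is the Fourier multiplier with symbol $h_y$. We set
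$$\gamma=|\kappa|g^4/12 .$$

For example, $\xi$ can be a random sign, or a normalized $\operatorname{erf}$ of a Gaussian as in Ingrosso and Goldt (2022). One can take $h_0=1$ and a radial center-surround gain $h_1$ with a unique, nondegenerate maximum at radius $p_0$. The task is then to distinguish white noise from a texture with a characteristic wavelength. Each cumulant spectrum of either class is a constant times a product of radial functions, so the data are as isotropic as a pixel grid allows.

**ReLU neuron.** As in Lufkin et al. (2024), we use one neuron without bias and the loss
$$\mathcal L(w)=\mathbb E\big(y-\max\{\langle w,X\rangle,0\}\big)^2 .$$
Let $F(z)=\mathbb E|\langle z,Z\rangle|$. Sign symmetry gives
$$2\mathcal L(w)-1=\tfrac12\|H_0w\|^2+\tfrac12\|H_1w\|^2-F(H_1w).\tag{2.1}$$

**Training algorithm.** We run the gradient flow $\dot w=-\nabla\mathcal L(w)$ from $w(0)\ne0$. We call $w\ne0$ a *stable point* if $\nabla\mathcal L(w)=0$ and $\nabla^2\mathcal L(w)\succeq0$. All other nonzero critical points are *strict saddles*.

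The covariance alone does not produce localization.

**Proposition 2.3.** If $g=0$, every stable point satisfies $\mathrm{IPR}(w)\le CL^{-3/2}$.

## 3 Shape of the learned filter

Our results hold in the following regime.

**Condition 3.1.**

1. The pixels are weakly non-Gaussian: $0<\gamma\le\gamma_0$, for a sufficiently small constant $\gamma_0$.
2. The image is large: $L\ge L_0(\gamma)$, for a sufficiently large $L_0(\gamma)\geq\gamma^{-2}$.

For an orientation $\theta$ and $R\ge1$, define a pair of opposite frequency sectors and a spatial rectangle by
$$\Sigma(\theta,R)=\big\{p:\ \big||p|-p_0\big|\le R\gamma^2,\ \angle(\theta(p),\theta)\le R\gamma\big\},$$
$$T(\theta,R)=\big\{x:\ |x\cdot e_\theta|\le R\gamma^{-2},\ |x\cdot e_\theta^\perp|\le R\gamma^{-1}\big\}\pmod L ,$$
with the convention $\theta(0)=0$.

**Theorem 3.2.** Suppose that Condition 3.1 holds. For Lebesgue-almost every $w(0)$, gradient flow converges to some $w\ne0$. There are an orientation $\theta_*$ and a pixel $x_*$ such that the following hold for all $R\ge1$.

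1. The degree of localization is independent of the image size: $\mathrm{IPR}(w)\asymp\gamma^3$.
2. The filter is band-pass and oriented:
$$\sum_{p\notin\Sigma(\theta_*,R)}|\hat w(p)|^2\le CR^{-1/2}\|w\|^2,\qquad \mathrm{OSI}(w)\ge1-C\sqrt\gamma .$$
3. The filter occupies a single rectangle aligned with this orientation:
$$\sum_{x\notin x_*+T(\theta_*,R)}w(x)^2\le C\big(R^{-1/16}+\sqrt\gamma\big)\|w\|^2 .$$

In particular, the conclusions hold almost surely under Gaussian initialization of any variance. The law of the limit is then translation invariant, so independent runs cover the image evenly.

The learned filter is approximately a grating of frequency $p_0e_{\theta_*}$ under a slowly varying envelope. In each direction, its spatial extent times its bandwidth is bounded by a constant. It therefore meets the uncertainty principle up to constants, and this is the sense in which it is Gabor-like. We do not claim that the envelope is Gaussian.

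## 4 Every stable point is a single wave packet

Theorem 3.2 follows from a description of the whole loss landscape.

**Theorem 4.1.** Under Condition 3.1, every stable point satisfies conclusions 1–3 of Theorem 3.2.

No assumption is made on the value of the loss. Full-field gratings, plaids and random superpositions of waves are therefore never local minima. Neither are center-surround filters.

**Corollary 4.2.** Under Condition 3.1, every nonzero critical point whose power spectrum is invariant under a quarter turn is a strict saddle. For every stable point $w$, the smallest set of pixels carrying half of $\|w\|^2$ has size $\asymp\gamma^{-3}$.

The second statement shows that neither side of the rectangle in Theorem 3.2 can be shortened by more than a constant factor.

## 5 Overview of proof technique

We state four lemmas, proved in Appendix C, and deduce the theorems from them.

### 5.1 Proof of Theorem 4.1

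Put $b=1+\min r$, $m=(r-\min r)/b$ and $d(p)=\big||p|-p_0\big|$, so that $m\asymp d^2$. Let $M$ be the multiplier with symbol $m$. Throughout, $w$ is a stable point, $0<\gamma\le\gamma_0$, $L\ge\gamma^{-2}$, and
$$u=H_1w/\|H_1w\|,\qquad I=\|u\|_4^4\ge1/N .$$

**Stable points solve a cubic equation.** To leading order, the loss ranks directions $u$ by $\langle u,Mu\rangle-\gamma I$. The first lemma gives the corresponding optimality conditions, with errors relative to the small quantity $\gamma I$.

**Lemma 5.1.** There are $\lambda\asymp\gamma$ and $\mu\in\mathbb R$ such that, with
$$\delta^2=\lambda I,\qquad \|v\|_X^2=\langle v,Mv\rangle+\delta^2\|v\|^2,\qquad Q(v)=\langle v,(M+\mu)v\rangle-6\lambda\sum_xu^2|v|^2,$$
the following hold.

(a) We have $\delta\le C\gamma^2$, $I\le C\gamma^3$, $-C\gamma\delta^2\le\mu\le3\delta^2$, and $\delta^2-\mu\le\langle u,Mu\rangle\le3\delta^2$.

(b) Every $v\in\mathbb C^\Lambda$ satisfies
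$$\lambda\sum_x u^2|v|^2\le C\|v\|_X^2,\qquad\big|\langle v,(M+\mu)u-2\lambda u^3\rangle\big|\le C\sqrt I\,\delta\|v\|_X .$$

(c) Every $z\in\mathbb C^\Lambda$ satisfies
$$-Q(z)\le8\lambda|\langle z,u\rangle|\,|\langle z,u^3\rangle|-4\delta^2|\langle z,u\rangle|^2+C\sqrt I\,\|z\|_X^2 .$$

**One orientation takes almost all the mass.** The cubic term reinforces each group of nearly parallel waves. Groups at angles much larger than $\gamma$ barely interact, so sharing mass between them is unstable.

Call $p$ *near* if $d(p)\le p_0/4$, and *far* otherwise. Far frequencies carry at most $C\delta^2$ of $\|u\|^2$. In the lemmas and their proofs we reset $\theta(p)=0$ for far $p$. Define two measures on orientations by
$$\nu(E)=\sum_{\theta(p)\in E}|\hat u(p)|^2,\qquad a(E)=\sum_{\theta(p)\in E}\big(1+\delta^{-2}m(p)\big)|\hat u(p)|^2 .$$
Then $\nu\le a$, and $a$ has total mass at most $4$.

**Lemma 5.2.** If $\delta L\ge1$, there is $\theta_*$ with $a\{\theta:\angle(\theta,\theta_*)>R\gamma\}\le CR^{-1/2}$ for all $R>0$.

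**One position takes almost all the mass.** Once the orientation is fixed, modulating the filter along its stripes costs little. This gives an anisotropic bound in space. Let $\operatorname{dist}$ be the metric on $\Lambda$ induced by the norm $\max\{\delta|x\cdot e_{\theta_*}|,\ (\delta/\gamma)|x\cdot e_{\theta_*}^\perp|\}$.

**Lemma 5.3.** If $\delta L\ge1$, there is $x_*$ such that, for all $R>0$,
$$\sum_{\operatorname{dist}(x,x_*)>R}u(x)^2\le C\big(R^{-1/16}+(\delta L)^{-1/16}+I^{1/4}\big).$$

**The packet cannot be too large.** The hardest step is to bound $\delta$ from below. If $\delta\ll\gamma^2$, we isolate a narrow sector of orientations that admits many cheap modulations. Stability forces this part of the filter to have a large $\ell_4$ norm. An algebraic identity then shows that amplifying it is an unstable direction.

**Lemma 5.4.** There is a constant $c>0$ such that $\delta\ge c\gamma^2$ under Condition 3.1.

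*Proof of Theorem 4.1.* Lemmas 5.1 and 5.4 give $\delta\asymp\gamma^2$ and $I\asymp\gamma^3$. Enlarge $L_0(\gamma)$ so that $\delta L\ge\gamma^{-8}$. The convolution kernels of $H_1^{\pm1}$ decay faster than any power, uniformly in $L$. Hence $\mathrm{IPR}(w)\asymp I$, which is conclusion 1.

We also have $|\hat w(p)|/\|w\|\asymp|\hat u(p)|$. Since $\langle u,Mu\rangle\le C\gamma^4$, frequencies with $d(p)>R\gamma^2$ carry mass at most $CR^{-2}$. Lemma 5.2 now gives the first bound in conclusion 2. The reset of far orientations costs at most $C\gamma^4$, and matters only when $R\gamma\le\pi/2$. Integrating the tail bound against $1-\cos2(\theta-\theta_*)$ gives the bound on the OSI.

By Lemma 5.3, $u$ has mass at most $C(R^{-1/16}+\sqrt\gamma)$ outside $x_*+T(\theta_*,R/2)$. This set is at distance at least $1/(2\gamma)$ from the complement of $x_*+T(\theta_*,R)$. The decay of the kernel of $H_1^{-1}$ gives conclusion 3. ∎

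### 5.2 Proof of Theorem 3.2

Jensen's inequality gives $c\|z\|\le F(z)\le\|z\|$. By (2.1) and homogeneity,
$$\tfrac{d}{dt}\|w\|^2=F(H_1w)-\|H_0w\|^2-\|H_1w\|^2 .$$
Each trajectory therefore stays in a compact subset of $\mathbb R^\Lambda\setminus\{0\}$.

The function $(x,s)\mapsto\mathbb E|x+sG|$ is real analytic for $s>0$. Conditioning on the bounded non-Gaussian part of $Z$ shows that $\mathcal L$ is real analytic away from $0$. A precompact trajectory of an analytic gradient flow converges to a critical point (Łojasiewicz, 1984).

For a $C^1$ map with everywhere invertible differential, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than $1$ form a null set (Lee et al., 2019). Apply this to the time-one map of the flow on $\mathbb R^\Lambda\setminus\{0\}$. Almost every trajectory converges to a stable point, and Theorem 4.1 applies. ∎

## 6 Conclusions and future work

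We have shown that a ReLU neuron trained on isotropic, weakly non-Gaussian textures learns a localized and oriented filter. The covariance selects the wavelength, and the fourth cumulant breaks the translation and rotation symmetries.

The result concerns one neuron, the population loss and negative kurtosis. It gives no convergence rate, and $L_0(\gamma)$ is not explicit. The packets contain many oscillations and are longer across their stripes than along them, unlike typical filters learned from natural images. Strong non-Gaussianity, finite samples and the division of orientations among several neurons remain open.

## Appendix A. Additional related works

**Orientation selectivity.** Hebbian models can break rotation symmetry through weight constraints or competition (Linsker, 1986; Fumarola et al., 2022). In those models the connectivity prescribes the spatial extent of the filter. Here it is learned.

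**Quartic objectives.** A sum of fourth powers on the sphere has only one-component local maxima. This winner-take-all property underlies guarantees for source separation and tensor decomposition (Delfosse and Loubaton, 1995; Ge et al., 2015). Lemma 5.2 is a version for a continuum of interacting components.

**Fourier restriction and nonlinear waves.** Our wave packet has the shape of Knapp's example in restriction theory. Lenzmann and Weth (2024) used that example to prove symmetry breaking for ground states of the biharmonic nonlinear Schrödinger equation. Lemmas D.1 and D.2 are lattice versions of arguments of Fefferman (1973) and Córdoba (1977). Lemma D.3 uses the Cauchy–Schwarz method for null forms of Klainerman and Machedon (1993). Testing stability with modulations goes back to Benjamin and Feir (1967).

## Appendix B. Proofs of Proposition 2.3 and Corollary 4.2

We first note that
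$$\min_{p\in\Lambda^*}d(p)\le CL^{-3/2}.\tag{B.1}$$
Indeed, let $\ell=p_0L/(2\pi)$, $n_1=\lfloor\ell\rfloor$ and $n_2=\lfloor(\ell^2-n_1^2)^{1/2}\rfloor$. Then $0\le\ell^2-|n|^2\le C\sqrt\ell$, and $p=2\pi n/L$ works.

*Proof of Proposition 2.3.* If $g=0$, then $F(z)=\sqrt{2/\pi}\,\|z\|$. Stability gives $(M+\mu)u=0$ and $M+\mu\succeq0$ on $u^\perp$, for some $\mu$. So $u$ lies in the lowest eigenspace of $M$. By (B.1), its spectrum lies in $\{d\le C/L\}$. Lemma D.2 gives $\mathrm{IPR}(w)\asymp I\le CL^{-3/2}$. ∎

*Proof of Corollary 4.2.* For a large constant $R$, both $\Sigma(\theta_*,R)$ and $x_*+T(\theta_*,R)$ carry at least two thirds of the mass of a stable point. For small $\gamma$, the first set is disjoint from its quarter turn, which proves the first claim. The second set has $O(\gamma^{-3})$ pixels. Conversely, if $E$ carries half of the mass, Cauchy–Schwarz gives $1/4\le|E|\,\mathrm{IPR}(w)$. ∎

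## Appendix C. Proofs in Section 5

We write $\sum^*$ for $N^{-1}$ times the sum over $p_1+\dots+p_4=0$ in $\Lambda^*$. Thus $\sum_x\prod_{i=1}^4v_i=\sum^*\prod_i\hat v_i(p_i)$. For a real even function $f$ of frequency, $fu$ denotes the real vector with Fourier transform $f\hat u$, and $f_i=f(p_i)$.

### C.1 Proof of Lemma 5.1

**Expansion of $F$.** Let $\chi(z)=\mathbb E\cos\langle z,Z\rangle$, $\beta=\sqrt{2/\pi}$ and $\varepsilon=\|u\|_\infty$. Note that $\varepsilon^4\le I\le\varepsilon^2$. The identity $F(z)=\frac2\pi\int_0^\infty(1-\chi(tz))t^{-2}dt$ gives
$$\nabla F(u)=-\frac2\pi\int_0^\infty(\nabla\chi)(tu)\frac{dt}t,\qquad\nabla^2F(u)=-\frac2\pi\int_0^\infty(\nabla^2\chi)(tu)\,dt .$$
For a small constant $s_0$ and $|s|\le s_0$, write $\log\mathbb E\cos(s\xi)=-s^2/2+\Phi(s)$. Here $\Phi(s)=\kappa s^4/24+O(s^6)$ is analytic and nonpositive. We split both integrals at $t_0=s_0/(g\varepsilon)$.

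The function $\chi(z)$ is $e^{-(1-g^2)\|z\|^2/2}$ times the characteristic function of a centered vector with covariance $g^2\mathrm{Id}$. Its first two derivatives at $tu$ therefore have norm at most $C(1+t^2)e^{-t^2/4}$. The integrals over $t>t_0$ have norm at most $C(g\varepsilon)^{10}\le Cg^2\varepsilon^2\gamma I$.

For $t\le t_0$, we have
$$\chi(tu)=\exp\Big(-t^2/2+\sum_x\Phi(gtu_x)\Big)=e^{-t^2/2}\big(1+O(\gamma It^4)\big).$$
The Hessian of $\log\chi$ is diagonal, and at $tu$,
$$\partial_x\log\chi=-tu_x-2\gamma t^3u_x^3\big(1+O(g^2\varepsilon^2t^2)\big),\qquad\partial_x^2\log\chi=-1-6\gamma t^2u_x^2\big(1+O(g^2\varepsilon^2t^2)\big).$$
For real $v\perp u$, Cauchy–Schwarz gives $\langle\nabla\log\chi,v\rangle^2\le C\gamma^2t^6I\sum u^2v^2$. Let $\alpha_0=\frac2\pi\int_0^{t_0}\chi(tu)dt$. Up to the tail terms, we obtain
$$\partial_xF(u)=\alpha_0u_x+2\beta\gamma u_x^3\big(1+O(g^2\varepsilon^2)\big),$$
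$$\langle v,\nabla^2F(u)v\rangle=\alpha_0\|v\|^2+6\beta\gamma\big(1+O(g^2\varepsilon^2)\big)\sum u^2v^2\qquad(v\perp u).$$

**Optimality conditions.** In the variable $z=H_1w=su$, the right side of (2.1) is $\frac b2\langle z,(1+M)z\rangle-F(z)$. By homogeneity of $F$, stability means
$$sb(1+M)u=\nabla F(u),\qquad sb(1+M)\succeq\nabla^2F(u).$$
Pairing the first relation with $u$ gives $sb(1+\langle u,Mu\rangle)=F(u)$, so $sb\asymp1$. Set $\lambda=\beta\gamma/(sb)$ and $\mu=1-\alpha_0/(sb)$. With $\varrho=Cg^2\varepsilon^2$, we get
$$|\langle v,(M+\mu)u-2\lambda u^3\rangle|\le\varrho\lambda\sum|u|^3|v|+\varrho\delta^2\|v\|\quad\text{for all }v,\tag{C.1}$$
$$\langle v,(M+\mu)v\rangle\ge(6-\varrho)\lambda\sum u^2|v|^2-\varrho\delta^2\|v\|^2\quad\text{for }v\perp u.\tag{C.2}$$
Both extend to complex $v$. Also $\varrho\le C\sqrt I$, and $\varrho$ is small when $\gamma_0$ is small.

**Part (a).** Taking $v=u$ in (C.1) gives $|\langle u,Mu\rangle+\mu-2\delta^2|\le2\varrho\delta^2$. Let $p$ be the frequency in (B.1). Some nonzero combination of $\cos(p\cdot x)$ and $\sin(p\cdot x)$ is orthogonal to $u$. Using it in (C.2) gives
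$$\mu\ge-\varrho\delta^2-CL^{-3}\ge-(\varrho+C\gamma)\delta^2,$$
since $L^{-3}\le\gamma^2I$. Hence $\mu\le3\delta^2$ and $\delta^2-\mu\le\langle u,Mu\rangle\le3\delta^2$.

Lemma D.2 now gives $\delta^2=\lambda I\le C\gamma(\delta+1/L)^{3/2}$. Since $1/L\le\gamma^2$, this implies $\delta\le C\gamma^2$. Thus $I\le C\gamma^3$ and $\varrho\le C\gamma$, which completes (a).

**Part (b).** The first bound holds on $u^\perp$ by (C.2). For general $v$, write $v=v^\perp+\langle v,u\rangle u$ and use $\|u\|_X\le2\delta$ and $\lambda I=\delta^2$. The second bound follows from the first, (C.1) and Cauchy–Schwarz.

**Part (c).** Let $\zeta=\langle z,u\rangle$. By (C.2) and (b), $Q(z-\zeta u)\ge-C\sqrt I\|z\|_X^2$. By (b), the sesquilinear form of $Q$ satisfies
$$Q(z,u)=-4\lambda\langle z,u^3\rangle+O(\sqrt I\delta\|z\|_X),\qquad Q(u)=-4\delta^2+O(\sqrt I\delta^2).\tag{C.3}$$
Expand $Q(z-\zeta u)$ and use $|\zeta|\delta\le\|z\|_X$. ∎

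### C.2 Proof of Lemma 5.2

For an integer $n\ge1$, let $\nu_n=\int e^{2in\theta}d\nu$. Let $f$ be the real or imaginary part of $e^{2in\theta(p)}-\nu_n$. Then $fu\perp u$, so Lemma 5.1(c) gives $Q(fu)\ge-C\gamma\delta^2$.

Lemma 5.1(b), applied to $f^2u$, gives
$$\langle fu,(M+\mu)fu\rangle=2\lambda\sum u^3(f^2u)+O(\gamma\delta^2).$$
Since $(f_1-f_2)^2\le4n\,\angle(\theta(p_1),\theta(p_2))$, Lemma D.3 with $\sigma=\delta$ gives
$$\Big|\sum u^3(f^2u)-\sum u^2(fu)^2\Big|=\Big|\sum\nolimits^*\tfrac12(f_1-f_2)^2\prod_i\hat u(p_i)\Big|\le Cn\delta^2 .$$
Therefore $Q(fu)\le-2\langle fu,(M+\mu)fu\rangle+Cn\gamma\delta^2$. Add the two choices of $f$ and use $\mu\ge-C\gamma\delta^2$. With $\mu_+=\max\{\mu,0\}$, we get
$$\sum_p|e^{2in\theta(p)}-\nu_n|^2\,(m(p)+\mu_+)|\hat u(p)|^2\le Cn\gamma\delta^2 .$$

The weights $(m+\mu_+)|\hat u|^2$ have total mass between $\delta^2$ and $6\delta^2$. Let $\nu'$ be the probability distribution of orientation that they define, so that $a\le\nu+6\nu'$. For independent $\theta\sim\nu$ and $\theta'\sim\nu'$,
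$$1-\mathbb E\cos2n(\theta-\theta')\le\mathbb E|e^{2in\theta'}-\nu_n|\le C\sqrt{n\gamma}.$$
Assume $R\gamma\le\pi/2$, since otherwise there is nothing to prove. Average over $1\le n\le\lceil\pi/(R\gamma)\rceil$. When $\angle(\theta,\theta')>R\gamma$, the average of the cosines is at most $1/2$. Hence $\mathbb P(\angle(\theta,\theta')>R\gamma)\le CR^{-1/2}$. Lemma D.5 gives a common center $\theta_*$ for $\nu$ and $\nu'$. ∎

### C.3 Proof of Lemma 5.3

For $0<t\le1$, let
$$B(t)=\{k\in\Lambda^*:\ |k\cdot e_{\theta_*}|\le t\delta,\ |k\cdot e_{\theta_*}^\perp|\le t\delta/\gamma\}.$$
Let $v$ be the part of $u$ whose orientations lie within $t^{-1/2}\gamma$ of $\theta_*$. Lemma 5.2 gives $\|u-v\|_X\le Ct^{1/8}\delta$.

Take $k\in B(t)$ and $z=e^{ik\cdot x}v$. Lemma D.4 and $\delta\le C\gamma^2$ give $|Q(z)-Q(v)|\le Ct\delta^2$ and $\|z\|_X\le C\delta$. By Lemma 5.1(b) and (C.3),
$$-Q(z)\ge\big(4-Ct^{1/8}-C\sqrt I\big)\delta^2,\qquad\lambda|\langle z,u^3\rangle|\le(1+Ct^{1/8})\delta^2 .$$
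Lemma 5.1(c) then yields $(1-|\langle z,u\rangle|)^2\le C(t^{1/8}+\sqrt I)$. Also $\langle z,u\rangle=\sum u^2e^{ik\cdot x}+O(t^{1/8})$. So independent pixels $Y,Y'$ with distribution $u^2$ satisfy
$$1-\mathbb E\cos\big(k\cdot(Y-Y')\big)\le C(t^{1/16}+I^{1/4})\qquad(k\in B(t)).\tag{C.4}$$

Fix a nonzero, smooth, even function $\psi\ge0$ supported in the unit disc. Let $S$ be the symmetric matrix with eigenvalues $t\delta$ and $t\delta/\gamma$ along $e_{\theta_*}$ and $e_{\theta_*}^\perp$. By Poisson summation, $\sum_k\psi(S^{-1}k)e^{ik\cdot x}$ is proportional to $\sum_{n\in\mathbb Z^2}\check\psi(S(x+Ln))$. The function $\check\psi$ decays rapidly, and its arguments are $t\delta L$-separated. Hence there is a constant $C_1$ such that the weighted average of $\cos(k\cdot x)$ is at most $1/2$ whenever $t\delta L\ge C_1$ and $t\operatorname{dist}(x,0)\ge C_1$.

For $C_1\le R\le\delta L$, take $t=C_1/R$ and average (C.4) with these weights. This gives
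$$\mathbb P(\operatorname{dist}(Y,Y')>R)\le C\big(R^{-1/16}+(\delta L)^{-1/16}+I^{1/4}\big).$$
The bound extends to all $R$ by monotonicity and by enlarging $C$. If its last two terms total at most $1/8$, apply Lemma D.5. Otherwise the claim holds trivially with a larger $C$. ∎

### C.4 Proof of Lemma 5.4

Suppose that the lemma fails. Then for each $n$ there are $\gamma_n\le\gamma_0$ and infinitely many $L$ admitting a stable point with $\delta\le\gamma_n^2/n$. If, for some $n$, the product $\delta L$ is bounded along infinitely many such $L$, keep that sequence. Otherwise choose for each $n$ one such point with $L\ge\gamma_n^{-2}$ and $\delta L\ge n$.

We obtain a sequence of stable points with $\delta/\gamma^2\to0$, and hence $I\to0$, in one of two cases:

- (A) $\delta L\to\infty$;
- (B) $\gamma$ is fixed and $\delta L$ is bounded.

In case (B) we also have $\delta L\ge\sqrt\lambda$. Thus $\sigma:=\delta+1/L=O(\delta)$ in both cases. Below we pass to subsequences freely. Constants may depend on the sequence, but not on its index.

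**Step 1: limiting measures.** In case (A), take $\theta_*$ and $x_*$ from Lemmas 5.2 and 5.3, and translate $x_*$ to $0$. Fix a constant $R_0$ with $\nu\{\angle(\theta,\theta_*)\le R_0\gamma\}\ge1/2$. We may assume $\gamma_0R_0\le1/2$. In case (B), take $R_0=1$ and a fixed $\theta_*$ for which this mass stays bounded below. In both cases, use the coordinate $\tau=(\theta-\theta_*)/\gamma$, where $\theta-\theta_*\in(-\pi/2,\pi/2]$.

For each $l\ge1$ there are sets $B_l\subset\Lambda^*$ and a constant $c_l>0$ such that, eventually,
$$\frac{\lambda|B_l|}N\ge c_l\delta^2,\qquad\sum_p|\hat u(p+k')-\hat u(p)|^2=\sum_xu^2|e^{ik'\cdot x}-1|^2\le4^{-l}\quad(k'\in B_l).\tag{C.5}$$
In case (A), take $B_l=B(t_l)$ with $t_l\le1$ small, and use Lemma 5.3. In case (B), take $B_l=\{0\}$. Define
$$\omega_l(E)=\frac1{|B_l|}\sum_{k'\in B_l}\ \sum_{\tau(p)\in E}|\hat u(p+k')-\hat u(p)|^2 .$$
Let $\bar\nu,\bar a,\bar\omega_l$ be vague limits of $\nu,a,\omega_l$ on the $\tau$-line. Then $\bar\nu([-R_0,R_0])>0$. The measure $\Omega=\bar a+\sum_l2^l\bar\omega_l$ is finite and dominates $\bar\nu$.

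**Step 2: a sector with a cheap modulation.** For $\tau_0\in[-R_0,R_0]$, write $U_\alpha=[\tau_0-\alpha,\tau_0+\alpha]$ and $A=\bar\nu(U_\alpha)$. We claim that there are $\tau_0$, a constant $C_0$ and a sequence of values $\alpha\to0$ with $A>0$ and the following properties.

(i) $\Omega(U_{3\alpha})\le C_0A$.

(ii) For each such $\alpha$, there are $k\in\Lambda^*$, varying along the sequence of stable points, with $|k|=O_\alpha(\delta/\gamma)$. For every fixed $J$ and $l$, the sets $jk+B_l$ with $0\le j\le J$ are eventually disjoint. Moreover,
$$\epsilon_\alpha:=\limsup\ \delta^{-2}\max_{\tau\in U_{2\alpha}}(k\cdot e_{\theta_*+\gamma\tau})^2\quad\text{satisfies}\quad\epsilon_\alpha/A\to0\ \text{ as }\alpha\to0 .$$

We use the differentiation theorem for Radon measures (Mattila, 1995, Theorem 2.12). For $\bar\nu$-almost every $\tau_0$, the ratio $\Omega(U_\alpha)/A$ has a finite limit, and $A/\alpha$ has a limit in $(0,\infty]$. The second limit is infinite almost everywhere with respect to the singular part of $\bar\nu$.

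At such a point, $\bar\nu(U_{3\alpha})\le9A$ for arbitrarily small $\alpha$, since otherwise $A=O(\alpha^2)$. This gives (i). If $A/\alpha$ has a finite limit, then (i) holds for all small $\alpha$. Put $e=e_{\theta_*+\gamma\tau_0}$.

In case (A), let $k$ be a lattice point nearest to $3(\delta/\gamma)e^\perp$. Then $\epsilon_\alpha\le36\alpha^2=o(A)$. The translates are disjoint because $|k\cdot e_{\theta_*}^\perp|>2\delta/\gamma$ eventually.

In case (B), we take $k=2\pi n/L$ with $n\in\mathbb Z^2\setminus\{0\}$ depending only on $\alpha$. Then $\epsilon_\alpha\le C(|n\cdot e|+\alpha|n|)^2$. There are two possibilities.

- Suppose that $\bar\nu$ has a singular part on $[-R_0,R_0]$. Choose $\tau_0$ with $A/\alpha\to\infty$. Minkowski's theorem gives $n\ne0$ with $|n\cdot e|\le\sqrt\alpha$ and $|n\cdot e^\perp|\le1/\sqrt\alpha$. So $\epsilon_\alpha\le C\alpha=o(A)$.
- Otherwise $\bar\nu$ is absolutely continuous there. Badly approximable numbers have Lebesgue measure zero (Khinchin, 1964). We can therefore choose $\tau_0$ so that $A/\alpha$ has a finite limit, $e$ has irrational slope, and $\inf_{n\ne0}|n||n\cdot e|=0$. Along a minimizing sequence, take $\alpha=|n\cdot e|/|n|$. Then $\alpha\to0$ and $\epsilon_\alpha\le C\alpha|n||n\cdot e|=o(A)$.

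**Step 3: a sector reinforces itself.** Fix one of these $\alpha$. Let $\varphi_0$ be a $[0,1]$-valued, $\alpha^{-1}$-Lipschitz function that equals $1$ on $U_\alpha$ and vanishes outside $U_{2\alpha}$. Define the multiplier $\varphi(p)=\varphi_0(\tau(p))\mathbf 1\{d(p)\le p_0/8\}$. We claim that
$$Q(\varphi^2u)=-4\lambda\|\varphi u\|_4^4+o(\delta^2).\tag{C.6}$$
Lemma 5.1(b), applied to $\varphi^4u$, gives
$$Q(\varphi^2u)=2\lambda\sum u^3(\varphi^4u)-6\lambda\sum u^2(\varphi^2u)^2+o(\delta^2).$$
Symmetrizing over the four frequencies, we find
$$Q(\varphi^2u)+4\lambda\|\varphi u\|_4^4=\frac\lambda2\sum\nolimits^*P\prod_i\hat u(p_i)+o(\delta^2),$$
where
$$\begin{aligned}P&=\sum_i\varphi_i^4-2\sum_{i<j}\varphi_i^2\varphi_j^2+8\varphi_1\varphi_2\varphi_3\varphi_4\\&=(\varphi_1+\varphi_2+\varphi_3+\varphi_4)(\varphi_1+\varphi_2-\varphi_3-\varphi_4)(\varphi_1-\varphi_2+\varphi_3-\varphi_4)(\varphi_1-\varphi_2-\varphi_3+\varphi_4).\end{aligned}$$

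Let $s=\max_id(p_i)$. If $s\le p_0/8$, Lemma D.1 splits the four orientations into two pairs, each at distance $O(\sqrt s)$. Two of the last three factors are then $O(\sqrt s/(\alpha\gamma))$. If $s>p_0/8$, we use $|P|\le C$. In either case,
$$|P|\le C\min\{1,s/(\alpha\gamma)^2\}\le C(\alpha\gamma)^{-6/5}\sum_id(p_i)^{3/5}.$$
Apply Hölder's inequality and Lemma D.2 to the vectors with Fourier transforms $|\hat u|$ and $d^{3/5}|\hat u|$. This gives
$$\lambda\sum\nolimits^*|P|\prod_i|\hat u(p_i)|\le C\gamma(\alpha\gamma)^{-6/5}\sigma^{21/10}\le C\alpha^{-6/5}(\delta/\gamma^2)^{1/10}\delta^2,$$
which proves (C.6).

**Step 4: two incompatible bounds.** Fix $J$ with $J^2\epsilon_\alpha\le1$. For $k'\in\Lambda^*$, let
$$\Gamma(k')=\langle e^{ik'\cdot x}\varphi^2u,u\rangle=\sum_p\varphi(p)^2\hat u(p)\overline{\hat u(p+k')} .$$
Along a subsequence, let $A_j=\lim|\Gamma(jk)|$ for $0\le j\le J$, and let $q=\lim\lambda\delta^{-2}\|\varphi u\|_4^4\in[0,\infty]$. Then $A\le A_0\le C_0A$. The constants below do not depend on $\alpha$ or $J$.

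For an upper bound on $q$, take $z=e^{ijk\cdot x}\varphi^2u$. Lemma D.4, (i) and (ii) give
$$|Q(z)-Q(\varphi^2u)|\le\big(CJ^2\epsilon_\alpha A+o(1)\big)\delta^2,\qquad\|z\|_X^2\le(CA+o(1))\delta^2 .$$
Since $|jk|=o(\gamma)$, the spectrum of $z$ eventually lies in $\{\tau(p)\in U_{3\alpha}\}$. Lemma 5.1(b) and Cauchy–Schwarz give
$$2\lambda|\langle z,u^3\rangle|\le3\delta\|z\|_X\,a(U_{3\alpha})^{1/2}+o(\delta^2)\le(CA+o(1))\delta^2 .$$
Insert these bounds and (C.6) into Lemma 5.1(c). We obtain
$$q\le CAA_j+CJ^2\epsilon_\alpha A\qquad(0\le j\le J).\tag{C.7}$$

For a lower bound, note that uniformly over $|k'|=O(\delta/\gamma)$,
$$\sum_x(\varphi u)^2e^{ik'\cdot x}=\sum_p\varphi(p)\varphi(p+k')\hat u(p)\overline{\hat u(p+k')}=\Gamma(k')+o(1).$$
Indeed, $\varphi(p+k')-\varphi(p)=o(1)$ when $d(p)\le p_0/16$, and the other frequencies carry mass $O(\delta^2)$. Next, Cauchy–Schwarz and (i) give
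$$\frac1{|B_l|}\sum_{k'\in B_l}|\Gamma(jk+k')-\Gamma(jk)|^2\le\nu(U_{2\alpha})\,\omega_l(U_{3\alpha})\le2^{-l}C_0^2A^2+o(1).$$
By Parseval, $\|\varphi u\|_4^4=N^{-1}\sum_{k'}\big|\sum_x(\varphi u)^2e^{ik'\cdot x}\big|^2$. Restrict this sum to the disjoint sets $jk+B_l$, and use (C.5) and the triangle inequality. For every $l$, we get
$$q\ge c_l\sum_{j=0}^J\big(A_j-2^{-l/2}C_0A\big)_+^2 .\tag{C.8}$$

Now choose $l$ with $2^{-l/2}C_0\le1/2$. The term $j=0$ of (C.8) gives $q\ge c'A^2$. Given $J$, take $\alpha$ so small that the last term of (C.7) is at most $c'A^2/2$. Then (C.7) gives $A_j\ge c''A$ for all $j\le J$. With $j=0$, it also gives $q\le C'A^2$.

Finally, use (C.8) with a second value of $l$, chosen so that $2^{-l/2}C_0\le c''/2$. This gives $q\ge c'''JA^2$. Neither $c'''$ nor $C'$ depends on $J$ or $\alpha$, so a large $J$ gives a contradiction. ∎

## Appendix D. Technical lemmas

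### D.1 Fourier estimates near the circle

Since $p_0\le1$, four near frequencies that sum to zero modulo $2\pi$ also sum to zero in $\mathbb R^2$. Two unit vectors with sum $\zeta\neq0$ are
$$\zeta/2\pm\sqrt{1-|\zeta|^2/4}\ \zeta^\perp/|\zeta| .\tag{D.1}$$
These expressions are $\frac12$-Hölder continuous on $1/2\le|\zeta|\le2$.

**Lemma D.1.** Let $p_1,\dots,p_4$ be near frequencies with sum zero and $d(p_i)\le s$. Their orientations can be split into two pairs, each at distance at most $C\sqrt s$.

*Proof.* We may assume that $s$ is small. The unit vectors $e_i=p_i/|p_i|$ satisfy $|\sum_ie_i|\le Cs$. Since $\sum_{i<j\le3}|e_i+e_j|^2\ge3$, we may relabel so that $|e_1+e_2|\ge1$. By (D.1), the pair $\{-e_3,-e_4\}$ lies within $C\sqrt s$ of $\{e_1,e_2\}$. ∎

In the next two lemmas, $u$ is any real unit vector with $\langle u,Mu\rangle\le3\sigma^2$, where $1/L\le\sigma\le1$.

**Lemma D.2.** If $s\ge1/L$ and $v$ has spectrum in $\{d\le s\}$, then $\|v\|_4\le Cs^{3/8}\|v\|$. Consequently, if $|\hat v|\le d^{\,t}|\hat u|$ with $t\in\{0,3/5\}$, then $\|v\|_4\le C\sigma^{3/8+t}$.

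*Proof.* For $s\ge c$, use $\|v\|_4\le\|v\|$. For small $s$, the triangle inequality lets us assume that the spectrum lies in a cone of opening $\pi/3$. Fix $k$. If $p$ and $k-p$ both lie in the spectrum, (D.1) confines the direction of $p$ to two arcs of length $C\sqrt s$. Since $s\ge1/L$, there are at most $CNs^{3/2}$ such lattice points. Parseval and Cauchy–Schwarz give $\|v^2\|^2\le Cs^{3/2}\|v\|^4$.

For the second claim, split $v$ into the parts with $d\le\sigma$ and with $2^{j-1}\sigma<d\le2^j\sigma$, $j\ge1$. The corresponding parts of $u$ have norm at most $C2^{-j}$. The sum $\sum_{j\ge0}2^{-j}(2^j\sigma)^{3/8+t}$ converges because $3/8+t<1$. ∎

**Lemma D.3.** With $D=\max_{i,j}\angle(\theta(p_i),\theta(p_j))$, we have $\sum^*D\prod_i|\hat u(p_i)|\le C\sigma^2$.

*Proof.* Let $W=(d^2+\sigma^2)^{-1}$. Then $\sum|\hat u|^2/W\le C\sigma^2$ and $N^{-1}\sum W\le C/\sigma$. For a weight $\omega\ge0$ on pairs of frequencies, put
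$$[\omega]=\max_kN^{-1}\sum_{p+p'=k}\omega(p,p')W(p)W(p').$$
Two applications of Cauchy–Schwarz give
$$\sum\nolimits^*\sqrt{\omega(p_1,p_2)\,\omega'(p_3,p_4)}\prod_i|\hat u(p_i)|\le C\sigma^4\sqrt{[\omega][\omega']}.\tag{D.2}$$
We have $[1]\le C\sigma^{-3}$ and $[\mathbf 1\{p\text{ far}\}]\le C\sigma^{-1}$. So quadruples containing a far frequency contribute at most $C\sigma^2$.

Now let $\omega(p,p')$ be $\angle(\theta(p),\theta(p'))$ for near pairs, and $0$ otherwise. It vanishes when $p+p'=0$. For $k\ne0$, the map $p\mapsto(|p|,|k-p|)$ is at most two-to-one. Its Jacobian has modulus $\sin\angle(\theta(p),\theta(k-p))$. The integral corresponding to $[\omega]$ is therefore at most
$$C\Big(\int_{\mathbb R}\frac{dx}{x^2+\sigma^2}\Big)^2\le C\sigma^{-2}.$$
Within a lattice cell, $W$ changes by a bounded factor and the angle changes by $O(1/L)$. Hence $[\omega]\le C\sigma^{-2}+CL^{-1}\sigma^{-3}\le C\sigma^{-2}$.

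By (D.2), it remains to show that every near quadruple has a pairing in which both angles are at least $cD$. In each of the three pairings, select a pair with the smaller angle. Let $\eta$ be the largest selected angle. The three selected pairs form a star or a triangle. For a star, $D\le2\eta$. For a triangle, three frequencies lie within $C\eta$ of one line through the origin. So does the fourth, since the four sum to zero. Thus $D\le C\eta$ in both cases. ∎

### D.2 Modulation and centering

**Lemma D.4.** In the setting of Lemma 5.1, let $v$ be real with $|\hat v|\le|\hat u|$. Let $k\in\Lambda^*$ satisfy $|k|\le p_0/8$, and put $z=e^{ik\cdot x}v$. Then $Q(z)-Q(v)=\|z\|_X^2-\|v\|_X^2$, and this quantity has modulus at most
$$C\Big(\|v\|^2\max_{\hat v(p)\ne0}(k\cdot e_{\theta(p)})^2+|k|^2\delta+|k|^4\Big).$$

*Proof.* Since $|z|=|v|$, and $m$ and $|\hat v|$ are even, both differences equal
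$$\tfrac12\sum_p\big(m(p+k)+m(p-k)-2m(p)\big)|\hat v(p)|^2 .$$
The gradient of $m$ vanishes on the circle $|p|=p_0$, so its Hessian there annihilates the tangent direction. For near $p$ and $|t|\le1$, the direction of $p+tk$ is within $C|k|$ of that of $p$. Also $d(p+tk)\le d(p)+|k\cdot e_{\theta(p)}|+C|k|^2$. Taylor's theorem bounds the modulus of the second difference by
$$C\big((k\cdot e_{\theta(p)})^2+|k|^2d(p)+|k|^4\big).$$
For far $p$, the same bound holds because $d(p)\ge c$. Finally, $\sum d\,|\hat u|^2\le C\delta$. ∎

**Lemma D.5.** Let $Y,Y'$ be independent points of a metric space with $\mathbb P(\operatorname{dist}(Y,Y')>R)\le\epsilon(R)$ for all $R>0$. Suppose that $\epsilon(R_1)\le1/4$. Then there is $y_*$ such that each of $Y,Y'$ is farther than $R+2R_1$ from $y_*$ with probability at most $2\epsilon(R)$.

*Proof.* By Fubini's theorem, there is $y_*$ with $\mathbb P(\operatorname{dist}(Y',y_*)\le R_1)\ge3/4$. Independence gives $\mathbb P(\operatorname{dist}(Y,y_*)>R+R_1)\le\frac43\epsilon(R)$. In particular, $Y$ is within $2R_1$ of $y_*$ with probability at least $2/3$. Repeat the argument with the roles exchanged. ∎
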